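# Efficient Indirect Inference for Dependent Data: The Critical Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ observations from a stationary parametric model that is accessible only through a simulator, we construct an indirect inference estimator that attains the Cramér–Rao bound. It requires that the model be regular in its parameter, that the number of simulated observations grow faster than $n$, and that the strong mixing coefficient at lag $g$ be $O((\log g)^{-a})$ for some $a>1$. The same estimator serves all such models. The exponent is sharp: for $a=1$ no estimator is even $\sqrt n$-consistent in all such models, however many simulations it is allowed.

## 1 Introduction

Let $X_1,\dots,X_n$ be consecutive observations of a stationary process whose law belongs to a family $\{P_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^b$. In many dynamic models the likelihood cannot be evaluated, typically because a latent process would have to be integrated out, while sample paths are easy to generate. *Indirect inference* (Smith (1993), Gouriéroux, Monfort and Renault (1993), Gallant and Tauchen (1996)) was designed for this situation. One computes an auxiliary statistic from the data, computes it again from $k$ simulated observations, and chooses the parameter that brings the two into agreement.

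The basic theoretical question is whether anything must be lost by having a simulator in place of a likelihood. Gallant and Long (1997) proposed to recover full efficiency by enlarging the auxiliary model with the sample size. Nickl and Pötscher (2010) proved that this works for independent observations on an interval. They need $k\gg n^2$ if the densities have Besov smoothness above $1/2$. They need only $k\gg n$ if the smoothness exceeds $3/2$ and the simulator is smooth in $\theta$, and they suggest that some trade-off of this kind is intrinsic. The dynamic models for which the method was invented lie outside their theorem.

*We show that the memory of the process decides whether a simulator can replace the likelihood, and we locate the boundary. If the strong mixing coefficients are $O((\log g)^{-a})$ with $a>1$, one fixed estimator attains the Cramér–Rao bound in every regular model as soon as $k\gg n$. If $a=1$, then for every estimator and every number of simulations there is a regular model in which that estimator is not $\sqrt n$-consistent, although maximum likelihood is efficient.*

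The positive result needs no Markov property, no smoothness of the densities in the observations, and no continuity of the simulator in $\theta$. The sample space may have any dimension. Existence of the Fisher information rate is part of the conclusion.

The boundary lies far beyond the range of the usual theory. Once the mixing coefficients are not summable, averages of bounded functions need not obey a $\sqrt n$ central limit theorem (see Doukhan, Massart and Rio (1994)). Sample moments and sample scores can then no longer be relied on as auxiliary statistics. Our proofs rest on three ideas.

1. We average recursively over blocks of increasing length and winsorize at every scale. The resulting statistic is biased, but it concentrates at rate $n^{-1/2}$ around some value $\mu(\theta)$. The bias does no harm, because the simulations reproduce it.

2. The main difficulty is to show that winsorizing at all scales does not destroy the sensitivity of the statistic to $\theta$. Treating the scales one at a time would require $a>2$. We reach $a>1$ through a maximal inequality on the tree of blocks, which pays for the mixing coefficient only once for all scales between $J$ and $2J$.

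3. For $a=1$ we construct a regression model with infinitely many sources of low-frequency noise. All of them can be removed by someone who knows the likelihood. They are encoded in the observed covariates in such a way that the available simulations always leave many of them undetected.

We turn to related work. For independent data, efficient simulation-based estimators are also studied by Gach and Pötscher (2011), Kaji, Manresa and Pouliot (2023), and Jiang, Wang and Yang (2026). The efficiency results for time series in Carrasco, Chernov, Florens and Ghysels (2007), Altissimo and Mele (2009), and Kristensen and Shin (2012) concern Markovian observations or models without latent dynamics. Recent methods for general time series include Alquier, Fermanian and Poignard (2026), Wieck-Sosa and Shalizi (2026), and Yan, Beaumont and Prangle (2026), the last of which builds on the block likelihood of Rydén (1994). To our knowledge these have not been shown to attain the Cramér–Rao bound. Information rates have been obtained from particular model structures, for example by Bickel, Ritov and Rydén (1998) and, through block approximations, by Zhang and Xiao (2026). Shi and Rojas (2026) estimate the rate from a simulator for finite alphabets and finite memory.

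Several of our tools have classical ancestors. Recursive robust averaging appears in the remedian of Rousseeuw and Bassett (1990). The maximal inequality adapts the splitting argument of Hoffmann-Jørgensen (1974). A logarithmic threshold of the same form occurs in Ibragimov's (1975) work on the central limit theorem under the stronger notion of $\rho$-mixing. Our last estimation step is a version of Le Cam's discretized one-step method (Le Cam and Yang (2000)). The negative result is in the spirit of Ritov and Bickel (1990) and Robins and Ritov (1997), who exhibit unattainable information bounds in semiparametric models.

Section 2 fixes notation, and Section 3 defines the estimator and states the main results. Section 4 describes the behavior of the auxiliary statistics. Section 5 proves the main results, and Section 6 supplies the multiscale bounds on which they rest. An appendix verifies the assumptions for latent Markov models.

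## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $C$ for finite constants that may change from line to line.

The sample space $\mathcal X$ is a standard Borel space, on which we fix a countable generating algebra. A function on $\mathcal X^m$ is *elementary* if it is a finite linear combination, with rational coefficients, of indicators of products of sets from this algebra. There are countably many elementary functions. For any probability measure $Q$ and integer $R$, every measurable function bounded by $R$ is an $L^2(Q)$-limit of elementary functions bounded by $R$.

A *model* is a family of stationary laws $P_\theta$, $\theta\in\Theta$, of a process $(X_t)_{t\in\mathbb Z}$ in $\mathcal X$. The law of $(X_1,\dots,X_m)$ is denoted by $P_{\theta,m}$. For real $g\ge1$ put
$$\alpha(g)=\sup_{\theta\in\Theta}\ \sup\big\{|P_\theta(A\cap B)-P_\theta(A)P_\theta(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge g)\big\}.$$
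If $U$ and $V$ are bounded and measurable with respect to these two $\sigma$-fields, then
$$|E_\theta UV-E_\theta U\,E_\theta V|\le4\alpha(g)\|U\|_\infty\|V\|_\infty. \tag{1}$$
The constant is $1$ for $[0,1]$-valued variables and $16$ for complex ones. The inequality persists if $U$ and $V$ each also depend on an auxiliary variable, provided the two auxiliary variables and the process are independent; one integrates them out.

Put $m^+=m+\lceil\sqrt m\,\rceil\le2m$. Within a stretch of $n\ge m^+$ observations, the *spaced blocks* of length $m$ are the $M=\lfloor n/m^+\rfloor$ blocks that begin $0,m^+,\dots,(M-1)m^+$ steps after the start of the stretch. For a function $\chi$ on $\mathcal X^m$, let $\chi^{[n]}$ be $M^{-1/2}$ times the sum of its values on these blocks. By (1),
$$|\operatorname{Var}_\theta\chi^{[n]}-\operatorname{Var}_\theta\chi|\le4M\|\chi\|_\infty^2\,\alpha(\sqrt m). \tag{2}$$

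## 3 Main Results

A *simulation-based estimator with budget $k$* is a measurable, possibly randomized, procedure of the following kind. It receives $X_1,\dots,X_n$ and makes successive requests $(\theta,m)$, each of which may depend on everything seen so far. Each request is answered by a fresh draw from $P_{\theta,m}$. The requested lengths $m$ add up to at most $k$. The procedure may depend on $\mathcal X$, $\Theta$, $n$ and $k$, but it has no other access to the model.

We first construct the auxiliary statistics. For $j\ge1$ define
$$K_j=3+\lceil\log^5j\rceil,\qquad L_j=K_j^3,\qquad \ell_1=1,\quad \ell_{j+1}=K_j\ell_j^+,\qquad h_j=L_j/\sqrt{\ell_j}.$$
Then $3^{j-1}\le\ell_j\le(2K_j)^j$. A *$j$-block* is a set of $\ell_j$ consecutive time points. The *children* of a $(j+1)$-block are its $K_j$ spaced blocks of length $\ell_j$.

A *starting pair* $(s,f)$ consists of a level $s$ and a bounded measurable function $f$ on $\mathcal X^{\ell_s}$. It defines, for every $j\ge s$, a statistic $T_j$ of the observations in a $j$-block:

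- Set $T_s=f/\sqrt{\ell_s}$.
- To compute $T_{j+1}$, evaluate $T_j$ on the $K_j$ children and let $\mathrm{med}$ be the lower median of these values. Move each value to the nearest point of $[\mathrm{med}-2h_j,\ \mathrm{med}+2h_j]$, and take the average.

List all starting pairs with elementary $f$ as $(s_i,f_i)$, $i\ge1$, in such a way that $s_i\le i$. A superscript $i$, as in $T_j^i$, refers to the $i$-th pair.

Now put
$$u=\lceil\log\log n\rceil,\qquad \Lambda=e^{\sqrt u},\qquad n_1=\lfloor n/u\rfloor,\qquad n_2=n-2n_1 .$$
Let $J_1$ and $J_2$ be the largest levels with $\ell_{J_1}\le n/\Lambda$ and $\ell_{J_2}\le n/\sqrt{\log n}$. The estimator has three stages.

**Stage 1 (localization).** For $j=u,\dots,J_1$ let $\Theta_j$ be a fixed maximal $(u\sqrt{\ell_j})^{-1}$-separated subset of $\Theta$. At level $j=u$ all points of $\Theta_j$ are candidates. At a level $j>u$ the candidates are the points of $\Theta_j$ within distance $uh_{j-1}$ of $\tilde\theta_{j-1}$.

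Simulate $u^2$ independent $j$-blocks at each candidate, and cut $X_1,\dots,X_{n_1}$ into $\lfloor n_1/\ell_j\rfloor$ consecutive $j$-blocks. For $i\le u$ compute the Kolmogorov distance between the empirical distributions of $T^i_j$ on the simulated and on the observed blocks. Let $\tilde\theta_j$ be the first candidate that minimizes the largest of these $u$ distances. Put $\tilde\theta=\tilde\theta_{J_1}$.

**Stage 2 (weights).** Write $\ell=\ell_{J_2}$ and $M=\lfloor n_2/\ell^+\rfloor$. Simulate one $J_2$-block at $\tilde\theta$, and let $c_i$ be the value of $T^i_{J_2}$ on it. Define $\phi=(\phi_1,\dots,\phi_u)'$ on $\mathcal X^\ell$ by letting $\phi_i$ be $\sqrt\ell\,(T^i_{J_2}-c_i)$ truncated at $\pm2L_{J_2}$.

Simulate $\lceil\sqrt M\rceil$ further blocks at $\tilde\theta$, and equally many at each point $\tilde\theta+M^{-1/8}\ell^{-1/2}e_q$, where $e_1,\dots,e_b$ are the coordinate vectors. Let $\hat\Sigma$ be the empirical covariance matrix of $\phi$ at $\tilde\theta$. Let the $q$-th column of the $u\times b$ matrix $\hat G$ be $M^{1/8}$ times the difference between the empirical means of $\phi$ at the $q$-th shifted point and at $\tilde\theta$.

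**Stage 3 (matching).** Let $\bar\phi_{\rm obs}$ be the mean of $\phi$ over the $M$ spaced blocks of the last $n_2$ observations. Let $\bar\phi_{\rm sim}$ be its mean over $M'=\lfloor(k-n_1)/\ell\rfloor$ new blocks simulated at $\tilde\theta$. The *indirect inference estimator* $\hat\theta_{n,k}$ is the minimizer over $\mathbb R^b$ of
$$\mathcal Q_{n,k}(\theta)=D(\theta)'(\hat\Sigma+u^{-1}\mathrm{Id})^{-1}D(\theta),\qquad D(\theta)=\bar\phi_{\rm obs}-\bar\phi_{\rm sim}-\sqrt\ell\,\hat G(\theta-\tilde\theta).$$

We shall see that Stages 1 and 2 use fewer than $n_1$ simulated observations when $n$ is large. If an instruction is undefined or would exceed the budget, the procedure returns a fixed point of $\Theta$.

We use the following assumptions.

**Assumption P: (i)** The set $\Theta$ is compact. For every $m$, the map $\theta\mapsto P_{\theta,m}$ is continuous in total variation. If $\theta\ne\theta_0$, then $P_\theta\ne P_{\theta_0}$.

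**(ii)** There is an open ball $B(\theta_0)\subseteq\Theta$ around $\theta_0$ on which $P_{\theta,m}$ has a density $p_m(\theta)$ with respect to a $\sigma$-finite measure $\nu_m$. The map $\theta\mapsto p_m(\theta)\in L^1(\nu_m)$ is continuously differentiable there, with $\nabla p_m(\theta)=\sqrt m\,\Delta_m(\theta)p_m(\theta)$. The normalized scores $\Delta_m(\theta)$ satisfy
$$\Gamma^2:=\sup_{m\ge1}\ \sup_{\theta\in B(\theta_0)}E_\theta\|\Delta_m(\theta)\|^2<\infty .$$

**(iii)** The variables $\|\Delta_m(\theta_0)\|^2$, $m\ge1$, are uniformly integrable under $P_{\theta_0}$.

**(iv)** For some $\gamma>0$, all $m$, and all $\theta\in B(\theta_0)$,
$$\int\|\nabla p_m(\theta)-\nabla p_m(\theta_0)\|\,d\nu_m\le C\sqrt m\,\big(\sqrt m\,\|\theta-\theta_0\|\big)^\gamma .$$

**Assumption M($a$):** For all $g\ge2$ we have $\alpha(g)\le C(\log g)^{-a}$.

Conditions P(ii)–(iv) concern only the dependence on $\theta$, and they are preserved when part of a process is hidden. They can therefore be checked on the complete data, without any knowledge of the intractable likelihood. The following proposition is proved in the appendix.

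**Proposition 1.** *Let $X_t$ be a fixed measurable function of $Z_t$, where $(Z_t)$ is a stationary Markov chain with invariant density $\pi_\theta$ and transition density $q_\theta$. Suppose that, for $\theta\in B(\theta_0)$, these densities are twice continuously differentiable in $\theta$ and the sets on which they are positive do not depend on $\theta$. Suppose further that both $F_\theta=\log\pi_\theta(Z_1)$ and $F_\theta=\log q_\theta(Z_1,Z_2)$ satisfy*
$$\sup_{\theta\in B(\theta_0)}E_\theta\big(\|\nabla F_\theta\|^2+\|\nabla^2F_\theta\|\big)<\infty .$$
*Then Assumptions P(ii)–(iv) hold, with $\gamma=1$.*

We abbreviate $\Delta_m=\Delta_m(\theta_0)$. The Cramér–Rao bound at sample size $n$ is $n^{-1}(E_{\theta_0}\Delta_n\Delta_n')^{-1}$.

**Theorem 1.** *Suppose Assumption P holds and Assumption M($a$) holds for some $a>1$.*

*a. The limit $\mathcal I=\lim_{n\to\infty}E_{\theta_0}\Delta_n\Delta_n'$ exists.*

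*b. Suppose $\mathcal I$ is nonsingular and $k(n)/n\to\kappa\in(0,\infty]$. If the data have law $P_{\theta_n}$, where $\sqrt n(\theta_n-\theta_0)$ is bounded, then*
$$\sqrt n\,(\hat\theta_{n,k(n)}-\theta_n)\to^dN\big(0,(1+1/\kappa)\,\mathcal I^{-1}\big).$$

*c. If moreover $\kappa=\infty$, then under $P_{\theta_0}$*
$$\sqrt n\,(\hat\theta_{n,k(n)}-\theta_0)=\mathcal I^{-1}\Delta_n+o_p(1).$$

Part c says that the estimator reproduces, to first order, the exact score of the whole sample. The second theorem shows that the restriction $a>1$ cannot be relaxed.

**Theorem 2.** *Let $\mathcal X$ be uncountable and $\Theta=[0,1]$. Let $\bar\alpha:[1,\infty)\to(0,1]$ decrease to zero and satisfy $\sum_{g\ge1}\bar\alpha(g)/g=\infty$, as does $\bar\alpha(g)=1/\log(g+2)$. Let $\bar\theta_n$ be simulation-based estimators with arbitrary finite budgets $k(n)$. Then there is a model with the following properties.*

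*a. It satisfies $\alpha(g)\le\bar\alpha(g)$ for all $g$. At every $\theta_0\in(0,1)$, Assumption P holds, the limit $\mathcal I$ exists and equals $1$, and the maximum likelihood estimator is asymptotically normal with variance $\mathcal I^{-1}$.*

*b. For every $R<\infty$,*
$$\int_0^1\Pr\nolimits_\theta\big(\sqrt n\,|\bar\theta_n-\theta|\le R\big)\,d\theta\to0 .$$

The two theorems together give the following.

**Corollary 1.** *Let $\mathcal X$ be uncountable, $\Theta=[0,1]$, $a>0$, and $k(n)/n\to\infty$. Consider all models and points $\theta_0$ for which Assumptions P and M($a$) hold and $\mathcal I$ exists and is positive. A sequence of simulation-based estimators with budgets $k(n)$ that attains the Cramér–Rao bound in all these cases exists if and only if $a>1$.*

**Remark 1.** (i) Under Assumption P1(i)–(iii) of Nickl and Pötscher (2010), the densities are bounded away from zero near $\theta_0$. Proposition 1 and Scheffé's lemma then give Assumption P. Hence the estimator above has the limit laws of their main theorem without their conditions on the simulator, and without either $k\gg n^2$ or smoothness above $3/2$. Here $k$ counts all simulated observations at all parameter values.

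(ii) If the mixing coefficients are summable, $\mathcal I$ is nonsingular as soon as $E_{\theta_0}\Delta_m\Delta_m'$ is nonsingular for one $m$. Indeed, for $z\neq0$ choose a bounded $\chi$ with $E_{\theta_0}\chi z'\Delta_m\ne0$. Then $\chi^{[n]}$ has bounded variance, while its covariance with $z'\Delta_n$ has a nonzero limit by (3) below.

(iii) We assume throughout that the simulator draws from the stationary law. The tuning sequences were chosen to keep the proofs short, and we make no claim about performance at practical sample sizes.

## 4 Recursively Winsorized Statistics

We record two consequences of Assumption P(ii), valid for $\theta,\theta'\in B(\theta_0)$. Let $\chi$ be a bounded function on $\mathcal X^m$ and let $0\le t\le n-m$. By stationarity,
$$\sqrt n\,E_\theta\big[\chi(X_{t+1},\dots,X_{t+m})\Delta_n(\theta)\big]=\sqrt m\,E_\theta\big[\chi\,\Delta_m(\theta)\big], \tag{3}$$
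since both sides equal $\nabla E_\theta\chi$. The identity extends to square-integrable $\chi$, and $E_\theta\Delta_m(\theta)=0$. Furthermore,
$$\|P_{\theta,m}-P_{\theta',m}\|_{TV}\le\Gamma\sqrt m\,\|\theta-\theta'\|. \tag{4}$$

Fix a continuously differentiable function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$ and $0\le\psi'\le1$. For a starting pair $(s,f)$ and $\theta\in\Theta$, define $\mu_s=E_\theta T_s$ and, for $j\ge s$,
$$\psi_j=\psi\Big(\frac{T_j-\mu_j}{h_j}\Big),\qquad \mu_{j+1}=\mu_j+h_jE_\theta\psi_j,\qquad \xi_j=L_j(\psi_j-E_\theta\psi_j).$$
These quantities depend on $\theta$ and serve only in the analysis. The variable $\xi_j$ is a centered version of $\sqrt{\ell_j}(T_j-\mu_j)$, truncated so that $|\xi_j|\le4L_j$. If $|f|\le L_s/2$, then $|T_s-\mu_s|\le h_s$, so that $\xi_s=f-E_\theta f$ and $\mu_{s+1}=\mu_s$. For $\theta\in B(\theta_0)$ put
$$d_j(\theta)=E_\theta\big[\xi_j\,\Delta_{\ell_j}(\theta)\big].$$

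Assumption M($a$) becomes weaker as $a$ decreases. In proving Theorem 1 we may therefore suppose $1<a<2$, and we fix $0<\delta<(a-1)/2$. The next proposition, proved in Section 6, says that the recursion almost preserves both the variance of $f$ and its covariance with the score.

**Proposition 2.** *Suppose Assumption M($a$) holds with $1<a<2$. For every $V<\infty$ there is an $s_0(V)$ such that the following statements hold whenever $s\ge s_0(V)$, $|f|\le L_s/2$ and $\operatorname{Var}_\theta f\le V$.*

*a. The limit $\mu(\theta)=\lim_j\mu_j(\theta)$ exists, and for all $j\ge s$*
$$P_\theta(|T_j-\mu_j|>h_j)\le j^{-1},\qquad \sqrt{\ell_j}\,|\mu_j-\mu|\le j^{-1},\qquad |\operatorname{Var}_\theta\xi_j-\operatorname{Var}_\theta f|\le s^{-\delta}.$$

*b. If Assumption P(ii) holds and $\theta\in B(\theta_0)$, then $\|d_j(\theta)-d_i(\theta)\|\le\Gamma i^{-\delta}$ for all $j\ge i\ge s$.*

*c. If Assumptions P(i),(ii) hold and $f^2\le V$, then $\mu$ is continuous on $\Theta$ and continuously differentiable on $B(\theta_0)$, with $\nabla\mu=\lim_jd_j$.*

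We call a pair in our list *admissible* if $|f|\le L_s/2$ and, for some $V$, both $f^2\le V$ and $s\ge s_0(V)$. Proposition 2 then applies at every $\theta$. The estimator does not know which pairs are admissible.

## 5 Proofs

In Sections 5.1–5.4 the assumptions of Theorem 1 are in force. Expectations without a subscript refer to $\theta_0$, as do the variables $\xi_j$.

### 5.1 Proof of Part a of Theorem 1

Fix a unit vector $z$ and put $I_m=E(z'\Delta_m)^2$. By polarization it suffices to show that $I_m$ converges. For a bounded function $\chi$ on $\mathcal X^m$ define
$$\mathcal J_m(\chi)=2E[\chi\,z'\Delta_m]-\operatorname{Var}\chi=I_m-\operatorname{Var}(z'\Delta_m-\chi)\le I_m .$$
Under the hypotheses of Proposition 2,
$$\mathcal J_{\ell_j}(\xi_j)\ge\mathcal J_{\ell_s}(f)-(2\Gamma+1)s^{-\delta}\qquad\text{for all }j\ge s. \tag{5}$$
By (3), $E[\chi^{[n]}\Delta_n]=(Mm/n)^{1/2}E[\chi\Delta_m]$, where $M=\lfloor n/m^+\rfloor$. Together with (2) this gives
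$$\mathcal J_n(\chi^{[n]})=\mathcal J_m(\chi)+o(1) \tag{6}$$
whenever $m\to\infty$, $n/m\to\infty$, $\operatorname{Var}\chi$ stays bounded, and $(n/m)\|\chi\|_\infty^2=O(\log m)$.

Let $\varepsilon>0$. By Assumption P(iii) there are a constant $R$ and centered functions $\chi_m$ with $|\chi_m|\le R$ and $\mathcal J_m(\chi_m)\ge I_m-\varepsilon$ for every $m$. For large $m$ choose $s$ with $\ell_{s-2}<m\le\ell_{s-1}$, and put $f=\chi_m^{[\ell_s]}$. Then $K_{s-1}\le\ell_s/m\le4K_s^2$, and $K_s$ is bounded by a power of $\log\log m$. Hence, for all large $m$,
$$|f|\le2RK_s\le L_s/2,\qquad \operatorname{Var}f\le R^2+1,\qquad \mathcal J_{\ell_s}(f)\ge I_m-2\varepsilon .$$
By (5), for all large $m$ we then have $\mathcal J_{\ell_j}(\xi_j)\ge I_m-3\varepsilon$ for every $j\ge s$.

Fix such an $m$ and let $n\to\infty$. Choose $j$ with $\ell_{j+1}\le n<\ell_{j+2}$. Then (6) applies to $\xi_j$ and gives $I_n\ge\mathcal J_n(\xi_j^{[n]})\ge I_m-3\varepsilon-o(1)$. Thus $\liminf_nI_n\ge\limsup_mI_m-3\varepsilon$. Since $\varepsilon$ is arbitrary, $I_m$ converges. ∎

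### 5.2 An Intermediate Result

**Lemma 1.** *a. For every $\varepsilon>0$ there are admissible pairs with indices $i_1,\dots,i_b$ such that $\Xi_j=(\xi_j^{i_1},\dots,\xi_j^{i_b})'$ satisfies $E\|\Xi_j-\Delta_{\ell_j}\|^2\le\varepsilon$ for all large $j$.*

*b. If $\mathcal I$ is nonsingular, there are a finite set $\mathcal S$ of indices of admissible pairs and a constant $c_0>0$ such that*
$$\max_{i\in\mathcal S}|\mu^i(\theta)-\mu^i(\theta_0)|\ge c_0\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta .$$

**Proof.** a. Use the notation of Section 5.1 with $z=e_q$, and put $\varepsilon'=\varepsilon/(3b)$. By Assumption P(iii) there is an integer $R$ such that, for every $s$, some elementary $f$ with $|f|\le R$ has $\mathcal J_{\ell_s}(f)\ge I_{\ell_s}-\varepsilon'$. Take $s$ so large that this pair is admissible, $(2\Gamma+1)s^{-\delta}\le\varepsilon'$, and $I_{\ell_j}\le I_{\ell_s}+\varepsilon'$ for all $j\ge s$. By (5),
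$$E(z'\Delta_{\ell_j}-\xi_j)^2=I_{\ell_j}-\mathcal J_{\ell_j}(\xi_j)\le3\varepsilon' .$$
Doing this for each $q$ proves the claim.

b. By Proposition 2c, the Jacobian of $(\mu^{i_1},\dots,\mu^{i_b})'$ at $\theta_0$ is $\lim_jE[\Xi_j\Delta_{\ell_j}']$. It lies within $\Gamma\sqrt\varepsilon$ of $\mathcal I$, so it is invertible for small $\varepsilon$. This gives the inequality on an open neighborhood of $\theta_0$.

For $\theta\ne\theta_0$ there is a product of sets from the generating algebra whose probabilities under $P_\theta$ and $P_{\theta_0}$ differ. Let $f$ be its indicator, regarded as a function on $\mathcal X^{\ell_s}$ with $s$ large. This pair is admissible, and $|\sqrt{\ell_s}\,\mu(\vartheta)-E_\vartheta f|\le1/s$ for every $\vartheta$ by Proposition 2a. So $\mu(\theta)\ne\mu(\theta_0)$ for large $s$. By continuity and compactness, finitely many such pairs give a positive lower bound outside the neighborhood. Since $\Theta$ is bounded, the result follows. ∎

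### 5.3 The Localization Stage

From now on $\mathcal I$ is nonsingular and the data have law $P_{\theta_n}$, as in Part b of Theorem 1. Note that $\Lambda$ grows faster than every power of $u$, while $\Lambda=(\log n)^{o(1)}$. Every level $j$ with $\ell_j\le n$ satisfies $j\le1+\log n$, and hence $K_j,L_j\le u^C$.

**Lemma 2.** *Stage 1 uses $o(n_1)$ simulated observations. There are nonrandom sets $\mathcal G_n$, each consisting of at most $u^C$ points within distance $\Lambda/\sqrt n$ of $\theta_0$, such that $\Pr(\tilde\theta\in\mathcal G_n)\to1$.*

**Proof.** By comparison of volumes, there are at most $C(u\sqrt{\ell_u})^b=e^{o(u^2)}$ candidates at the first level. At each later level there are at most $(1+2u^2h_{j-1}\sqrt{\ell_j})^b\le u^C$. The number of simulated observations is therefore at most
$$e^{o(u^2)}+u^C\sum_{j\le J_1}\ell_j\le e^{o(u^2)}+2u^Cn/\Lambda=o(n_1).$$

Let $F^{ij}_\theta$ be the distribution function of $T_j^i$ under $P_\theta$. We claim that, with probability tending to one, every empirical distribution function used in Stage 1 is uniformly within $1/10$ of its population counterpart.

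For the simulated blocks, each of the $e^{o(u^2)}$ comparisons fails with conditional probability at most $2e^{-u^2/50}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)).

For the observed blocks, it suffices to control to within $1/20$ the frequencies of the open and closed half-lines that end at the quantiles of order $1/20,\dots,19/20$. Each block has at most $2\sqrt n/\ell_j+3$ blocks at distance less than $\sqrt n$. Applying the mixing bound to all other pairs, each such frequency has variance at most
$$6(\sqrt n+\ell_j)/n_1+\alpha(\sqrt n).$$
Chebyshev's inequality, summed over $i\le u$ and $j\le J_1$, bounds the probability of a failure by
$$C\big(u^2n^{-1/2}\log n+u^2/\Lambda+u(\log n)^{1-a}\big)\to0 .$$
This proves the claim, and we now work on the event it describes.

Suppose that some candidate $\vartheta$ at level $j$ lies within $(u\sqrt{\ell_j})^{-1}$ of $\theta_0$, as is the case for $j=u$. By (4), both $F_\vartheta^{ij}$ and $F^{ij}_{\theta_n}$ are within $o(1)$ of $F^{ij}_{\theta_0}$, uniformly in $i$ and in $j\le J_1$. So the criterion at $\vartheta$ is at most $1/5+o(1)$, and the same is true at the minimizer $\tilde\theta_j$. For large $n$ it follows that
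$$\|F^{ij}_{\tilde\theta_j}-F^{ij}_{\theta_0}\|_\infty\le1/2\qquad\text{for all }i\le u .$$

For large $n$ this range includes $\mathcal S$. For $i\in\mathcal S$ and any $\theta$, Proposition 2a shows that $F_\theta^{ij}$ gives mass at least $1-1/j>3/4$ to the interval $\mu^i(\theta)\pm2h_j$. The intervals belonging to $\tilde\theta_j$ and $\theta_0$ must therefore intersect. Lemma 1b gives
$$\|\tilde\theta_j-\theta_0\|\le4h_j/c_0 .$$
Since $u\to\infty$, the point of $\Theta_{j+1}$ nearest to $\theta_0$ is then a candidate at level $j+1$. By induction the last display holds for $j=J_1$.

Let $\mathcal G_n$ consist of the points of $\Theta_{J_1}$ within $4h_{J_1}/c_0$ of $\theta_0$. There are at most $u^C$ of them. Since $\ell_{J_1}\ge n/(2K_{J_1}\Lambda)$, we have $4h_{J_1}/c_0\le u^C\sqrt{\Lambda/n}\le\Lambda/\sqrt n$ for large $n$. ∎

### 5.4 Proof of the Remaining Parts of Theorem 1

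We have $M=(\log n)^{1/2+o(1)}$, $M\ell/n\to1$ and $M'/M\to\kappa$. The quantities $u$, $\Lambda$ and $\sup\|\phi\|\le2L_{J_2}\sqrt u$ are all at most $M^{o(1)}$, and
$$M^{1+o(1)}\alpha(\sqrt\ell)\to0. \tag{7}$$
Stage 2 uses $O(\ell\sqrt M)=o(n_1)$ simulated observations, so the budget is respected for large $n$. Call a quantity *negligible* if it is $O_p(M^{-\beta})$ for some $\beta>0$. This property survives multiplication by $M^{o(1)}$.

In Steps 1–3 we replace $\tilde\theta$ by an arbitrary nonrandom sequence $\vartheta=\vartheta_n\in\mathcal G_n$, and denote the resulting estimator by $\hat\theta(\vartheta)$. The simulations of Stage 2 are then independent of the data. Expectations are taken with these simulations held fixed.

**Step 1: Estimation of the weights.** Put
$$\phi^\circ=\phi-E\phi,\qquad \Sigma=E\phi^\circ\phi^{\circ\prime},\qquad G=E\phi\Delta_\ell',$$
$$A=G'(\Sigma+u^{-1}\mathrm{Id})^{-1},\qquad \hat A=\hat G'(\hat\Sigma+u^{-1}\mathrm{Id})^{-1}.$$
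Assumption P(iv) gives, for $\|\eta\|\le1$ and large $n$,
$$\|E_{\theta_0+\eta/\sqrt\ell}\,\phi-E\phi-G\eta\|\le M^{o(1)}\|\eta\|^{1+\gamma}. \tag{8}$$
Both $\vartheta$ and $\theta_n$ correspond to values with $\|\eta\|\le M^{-1/2+o(1)}$.

Consequently $\hat G$ estimates $G$ with bias at most $M^{-\gamma/8+o(1)}$ and with standard deviation at most $M^{1/8-1/4+o(1)}$. Thus $\hat G-G$ is negligible. By (4) and Chebyshev's inequality, so is $\hat\Sigma-\Sigma$. Both inverse matrices above have norm at most $u$. Hence $\|A\|\le M^{o(1)}$ and $\hat A-A$ is negligible.

**Step 2: Recovery of the score.** The matrix $A$ minimizes
$$E\|\Delta_\ell-A_0\phi^\circ\|^2+u^{-1}\operatorname{tr}(A_0A_0')$$
over all $b\times u$ matrices $A_0$. Given $\varepsilon>0$, take for $A_0$ the matrix that selects the coordinates $i_1,\dots,i_b$ of Lemma 1a. Its penalty is $b/u\to0$.

For each of these indices $i$, Proposition 2a and (4) show that $|c_i-\mu^i_{J_2}(\theta_0)|\le h_{J_2}$ with probability tending to one. In that case $\phi_i-\xi^i_{J_2}$ is constant on the event $\{|T^i_{J_2}-\mu^i_{J_2}(\theta_0)|\le h_{J_2}\}$, and it is always bounded by $6L_{J_2}$. Its variance is therefore at most $144L_{J_2}^2/J_2\to0$.

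Since $\varepsilon$ is arbitrary, $E\|\Delta_\ell-A\phi^\circ\|^2\to0$ in probability. By Step 1 the same holds with $\hat A$ in place of $A$. Part a of the theorem now yields
$$\hat A\Sigma\hat A'\to\mathcal I,\qquad \hat AG\to\mathcal I,\qquad \hat A\hat G\to\mathcal I\qquad\text{in probability}. \tag{9}$$

**Step 3: The limit law for fixed $\vartheta$.** With probability tending to one $\hat A\hat G$ is invertible, and then
$$\sqrt\ell\,(\hat\theta(\vartheta)-\theta_n)=(\hat A\hat G)^{-1}\hat A\big[\bar\phi_{\rm obs}-\bar\phi_{\rm sim}-\sqrt\ell\,\hat G(\theta_n-\vartheta)\big].$$
By (8) and Step 1, the vector $\sqrt M\,[E_{\theta_n}\phi-E_\vartheta\phi-\sqrt\ell\,\hat G(\theta_n-\vartheta)]$ is negligible. Therefore
$$\sqrt{M\ell}\,(\hat\theta(\vartheta)-\theta_n)=(\hat A\hat G)^{-1}\big(W_{\rm obs}-\sqrt{M/M'}\,W_{\rm sim}\big)+o_p(1), \tag{10}$$
where
$$W_{\rm obs}=\sqrt M\,\hat A(\bar\phi_{\rm obs}-E_{\theta_n}\phi),\qquad W_{\rm sim}=\sqrt{M'}\,\hat A(\bar\phi_{\rm sim}-E_\vartheta\phi).$$

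Given Stage 2, these two normalized sums are independent. Their summands are centered and, with probability tending to one, bounded by $M^{o(1)}$. By (9) and (4), the covariance matrices of the summands converge to $\mathcal I$ in probability.

The summands of $W_{\rm sim}$ are independent. By repeated use of (1), the characteristic function of $W_{\rm obs}$ differs by at most $16M\alpha(\sqrt\ell)$ from the one obtained with independent summands, and this tends to zero by (7). Lindeberg's theorem shows that the two sums converge jointly to independent $N(0,\mathcal I)$ vectors. So (10) has the limit law asserted in Part b.

Now let $\kappa=\infty$ and $\theta_n=\theta_0$. Let $\Delta^*$ be the function $\Delta_{n_2}$ evaluated at the last $n_2$ observations. By (2), (3), (7) and (9),
$$E\|W_{\rm obs}\|^2\to\operatorname{tr}\mathcal I,\qquad E\,W_{\rm obs}\Delta^{*\prime}=\sqrt{M\ell/n_2}\;\hat AG\to\mathcal I$$
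in probability. Hence $E\|W_{\rm obs}-\Delta^*\|^2\to0$ in probability, and (10) gives
$$\sqrt n\,(\hat\theta(\vartheta)-\theta_0)-\mathcal I^{-1}\Delta^*=o_p(1). \tag{11}$$

**Step 4: Return to $\tilde\theta$.** The sequence $\vartheta_n$ was arbitrary, so the conclusions of Step 3 hold uniformly over $\vartheta\in\mathcal G_n$. The event $\{\tilde\theta=\vartheta\}$ involves only $X_1,\dots,X_{n_1}$ and the randomization in Stage 1. The variables $\hat\theta(\vartheta)$ and $\Delta^*$ involve only $X_{2n_1+1},\dots,X_n$ and independent simulations.

For a bounded continuous function $H$, Lemma 2 and (1) therefore give, with expectations now taken over the data and all simulations,
$$\Big|EH\big(\sqrt n(\hat\theta_{n,k}-\theta_n)\big)-\sum_{\vartheta\in\mathcal G_n}\Pr(\tilde\theta=\vartheta)\,EH\big(\sqrt n(\hat\theta(\vartheta)-\theta_n)\big)\Big|\le4\|H\|_\infty u^C\alpha(n_1)+o(1).$$
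The right-hand side tends to zero, which proves Part b.

The same argument transfers (11) to $\hat\theta_{n,k}$. Finally, (3) gives $E\Delta^*\Delta_n'=\sqrt{n_2/n}\,E\Delta^*\Delta^{*\prime}\to\mathcal I$, so that $E\|\Delta^*-\Delta_n\|^2\to0$. This proves Part c. ∎

### 5.5 Proof of Theorem 2

**Step 1: A Gaussian regression model.** Put $\lambda_s=\bar\alpha(s)/(\pi s)$ for $s\ge1$. Since $\sum_s\lambda_s=\infty$, the positive integers can be partitioned into consecutive finite intervals $N_1,N_2,\dots$ with $\sigma_i:=\sum_{s\in N_i}\lambda_s\ge1$. Let $\epsilon_t$ and $W_{t,i}$, for $t\in\mathbb Z$ and $i\ge1$, be independent standard normal variables. Define
$$Y_t=\theta+\epsilon_t+\sum_{i\ge1}\sum_{s\in N_i}\lambda_sW_{t-s,i}.$$
The series converges because $\sum_s\lambda_s^2<\infty$.

Let $(x_t)_{t\ge g}$ be finitely supported. The part of $\sum_tx_tY_t$ that involves the variables $W_{v,i}$ with $v\le0$ has variance at most
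$$\sum_{v\le0}\Big(\sum_{t\ge g}|x_t|\lambda_{t-v}\Big)^2\le\frac{\bar\alpha(g)^2}{\pi^2}\sum_{v\le0}\Big(\sum_{t\ge g}\frac{|x_t|}{t-v}\Big)^2\le\bar\alpha(g)^2\sum_tx_t^2. \tag{12}$$
The last step uses the fact that the Hilbert matrix $(1/(i+j+1))_{i,j\ge0}$ has operator norm $\pi$.

Adding to $\sum_tx_tY_t$ any linear combination of the $W_{t,i}$ with $t\ge g$ leaves a variance of at least $\sum_tx_t^2$, because of the $\epsilon_t$. Hence the correlation between a linear function of $(Y_t,W_t)_{t\le0}$ and a linear function of $(Y_t,W_t)_{t\ge g}$ is at most $\bar\alpha(g)$. For jointly Gaussian families, the supremum of the correlation over all square-integrable functions equals the supremum over linear ones (Kolmogorov and Rozanov (1960)). So the strong mixing coefficients of $(Y_t,W_t)$ are at most $\bar\alpha(g)$.

Suppose $(Y_t,W_t)$ is observed for $1\le t\le n$, and subtract from $Y_1,\dots,Y_n$ the terms that involve $W_1,\dots,W_n$. What remains is independent of $W_1,\dots,W_n$ and has a law $N(\theta\mathbf 1,\Omega_n)$ with $\Omega_n\ge\mathrm{Id}$. Applying (12) separately to $t<g$ and to $t\ge g$ gives
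$$\mathbf 1'\Omega_n\mathbf 1\le n+\big(\sqrt g+\bar\alpha(g)\sqrt n\big)^2\qquad\text{for every }g .$$
The Fisher information $\mathbf 1'\Omega_n^{-1}\mathbf 1$ lies between $n^2/\mathbf 1'\Omega_n\mathbf 1$ and $n$, so it equals $n(1-o(1))$. We thus have an exact Gaussian shift model at every sample size. Its scores are normal, and $\int|\partial_\theta^2p_n|\,d\nu_n\le2n$. All assertions of Part a follow for this model.

**Step 2: Encoding the regressors.** Let $R_1,R_2,\dots$ be integers to be chosen below. A *key* is an array $H$ of numbers $H_i(x)\in[0,1)$, indexed by $i\ge1$ and $1\le x\le R_i$. Let the *labels* $U_{t,i}$ be uniform on $\{1,\dots,R_i\}$, independent of each other and of everything else. With $\Phi$ the standard normal distribution function, put
$$V_{t,i}=\Phi(W_{t,i})+H_i(U_{t,i})\ \bmod 1,\qquad X_t=\big(Y_t,(U_{t,i},V_{t,i})_{i\ge1}\big).$$
All uncountable standard Borel spaces are isomorphic, so we may regard $X_t$ as an element of $\mathcal X$, through an isomorphism that does not depend on the key.

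For a fixed key, $X_t$ and $(Y_t,W_t,U_t)$ determine each other. Adjoining the independent sequence $(U_t)$ changes neither the likelihood ratios nor, by (1), the mixing bound. So every key defines a model with the properties in Part a.

**Step 3: An idealized experiment.** Let $m=m(n)$ be the number of intervals $N_i$ contained in $\{1,\dots,n\}$. Then $m\le n$ and $m\to\infty$. For $n$ with $m\ge1$ put
$$\mathcal H_n=\{i:\ m/2<i\le m\},\qquad \delta_n=m^{1/4}n^{-1/2},\qquad \varepsilon_n=4m^{-1/4}.$$
A *trial* consists of drawing $\theta$ uniformly from $[0,1]$, generating the data, and running the estimator. It succeeds if $|\bar\theta_n-\theta|\le\delta_n$. In an *ideal trial*, every $V_{t,i}$ with $i\in\mathcal H_n$ is replaced by a fresh uniform variable, both in the data and in the simulations. We show that an ideal trial succeeds with probability at most $\varepsilon_n$, whatever the key.

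In an ideal trial the simulator is merely a source of randomization. Grant the estimator all $W_{t,i}$ with $t\in\mathbb Z$ and $i\notin\mathcal H_n$. It is then a randomized function of
$$Y_t^*=\theta+\epsilon_t+\sum_{i\in\mathcal H_n}\sum_{s\in N_i}\lambda_sW_{t-s,i},\qquad1\le t\le n .$$
This is a Gaussian shift model with information $I^*=\sup_{x\ne0}(\sum_tx_t)^2/\operatorname{Var}(\sum_tx_tY_t^*)$. The variable
$$Z=\frac1{|\mathcal H_n|}\sum_{i\in\mathcal H_n}\frac1{\sigma_i}\sum_{v=1-n}^nW_{v,i}$$
has covariance $1$ with each $Y_t^*$. By the Cauchy–Schwarz inequality, $I^*\le\operatorname{Var}Z\le2n/|\mathcal H_n|\le4n/m$.

There is a sufficient statistic with law $N(\theta,1/I^*)$; denote its density by $\varphi(y-\theta)$. For any value of the estimate, the set of $\theta$ for which the trial succeeds has length at most $2\delta_n$. The success probability is therefore at most
$$2\delta_n\int\sup_{0\le\theta\le1}\varphi(y-\theta)\,dy=2\delta_n\big(1+\sqrt{I^*/(2\pi)}\big)\le\varepsilon_n .$$

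**Step 4: Choice of the key.** Each $i$ belongs to $\mathcal H_n$ for only finitely many $n$. Choose $R_i$ so large that $m\,n^2(n+k(n))^2/R_i\le\varepsilon_n^n$ for all these $n$. Draw the entries of the key independently and uniformly, and let $\Pi_n(H)$ be the success probability of a trial given the key. Then $E\,\Pi_n(H)^n$ is the probability that $n$ trials with a common key, independent given the key, all succeed.

Condition on the $H_i$ with $i\notin\mathcal H_n$, and draw each remaining entry of the key when it is first needed. For each $i\in\mathcal H_n$, the $n$ trials reveal at most $n(n+k(n))$ labels. These are independent and uniform, whatever requests are made. Until a label is repeated, every $V_{t,i}$ with $i\in\mathcal H_n$ is a fresh uniform variable. Up to that moment the trials can be coupled with $n$ independent ideal trials. By the choice of $R_i$, a repetition has probability at most $\varepsilon_n^n$. Hence
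$$E\,\Pi_n(H)^n\le2\varepsilon_n^n,\qquad\text{and so}\qquad\Pr(\Pi_n(H)>2\varepsilon_n)\le2^{1-n}.$$
By the Borel–Cantelli lemma, $\Pi_n(H)\to0$ for almost every key. Since $\sqrt n\,\delta_n\to\infty$, any such key gives Part b. ∎

## 6 Multiscale Bounds for Recursively Winsorized Statistics

This section proves Proposition 2. Probabilities and expectations refer to a fixed $\theta$.

### 6.1 A Maximal Inequality on the Tree of Blocks

Fix levels $J<J'$ and a $J'$-block. Its descendants of level $J$ are the *leaves*. The block itself and its descendants of level greater than $J$ are the *inner blocks*. The *ancestors* of a leaf are the inner blocks that contain it.

A *run* of an inner block is a nonempty set of consecutive children. Runs of one block are *separated* if at least one further child lies between any two of them. Suppose that every run is declared *marked* or not, by a measurable rule that uses only the observations in that run. Let $\pi_r$ be the expected proportion of leaves that have an ancestor with $r$ separated marked runs.

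**Lemma 3.** *Put $K=K_{J'-1}$. Suppose that, for every leaf, the probability that one of its ancestors has a marked run is at most $1/(2K)$. Then for all $r\ge1$,*
$$\pi_r\le2^{-r}+2K\alpha(\ell_J).$$

**Proof.** For a leaf $x$, let $\mathcal L_x$ be the event that some ancestor has $r$ separated marked runs to the left of its child containing $x$. Let $\mathcal R_x$ be the event that some ancestor, not necessarily the same one, has a marked run to the right of its child containing $x$. The first event involves only observations before $x$, and the second only observations after $x$. Hence
$$P(\mathcal L_x\cap\mathcal R_x)\le P(\mathcal L_x)/(2K)+\alpha(\ell_J).$$

Consider the inner blocks that have $r+1$ separated marked runs and are maximal with this property. They are disjoint. Each has a child lying between its $r$-th and $(r+1)$-th run. That child contains a proportion at least $1/K$ of the leaves of the block, and $\mathcal L_x\cap\mathcal R_x$ occurs for every leaf $x$ in it.

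The average of $P(\mathcal L_x)$ over the leaves is at most $\pi_r$. Averaging the last display therefore gives $\pi_{r+1}\le\pi_r/2+K\alpha(\ell_J)$. Since $\pi_1\le1/2$, the lemma follows by induction. ∎

### 6.2 Proof of Part a of Proposition 2

We write $x\lesssim y$ if $x\le C(\log j)^Cy$, where $j$ is the level under consideration and $C$ depends only on $V$ and the constants in Assumption M($a$). All statements below hold for $s\ge s_0$, where $s_0$ depends only on these quantities and on $\delta$.

Call a $j$-block *outlying* if $|T_j-\mu_j|>h_j$. Call a $(j+1)$-block *clean* if neither it nor any of its children is outlying. Put
$$\omega_j=P(|T_j-\mu_j|>h_j),\qquad v_j=\operatorname{Var}\xi_j,\qquad \tau_j=L_jE\psi_j=\sqrt{\ell_j}\,(\mu_{j+1}-\mu_j).$$
Then $\omega_s=\tau_s=0$ and $v_s=\operatorname{Var}f$. We denote by $\xi_{j,i}$ the value of $\xi_j$ on the $i$-th child of a $(j+1)$-block.

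**Step 1: A deterministic bound.** Let $O$ be the number of outlying children of a $(j+1)$-block, and suppose $O<K_j/2$. Then the median is within $h_j$ of $\mu_j$. Winsorizing leaves the values of the non-outlying children unchanged, and these values equal $\mu_j+h_j\psi_j$. It moves the other values to within $3h_j$ of $\mu_j$. Since $|\psi|\le2$ and $\mu_j+h_j\psi_j=\mu_{j+1}+\xi_j/\sqrt{\ell_j}$, we obtain
$$\Big|T_{j+1}-\mu_{j+1}-\frac1{K_j\sqrt{\ell_j}}\sum_i\xi_{j,i}\Big|\le\frac{5h_jO}{K_j}. \tag{13}$$

Define the *size* of a run as
$$L_j^{-1}\Big|\sum_{i\in\text{run}}\xi_{j,i}\Big|+5\cdot\#\{\text{outlying children in the run}\}.$$
Size is subadditive, and a single child has size at most $9$. Suppose the run of all children has size at most $\sqrt{K_j/2}$. Then $O<K_j/2$, and (13) gives $|T_{j+1}-\mu_{j+1}|\le h_j/\sqrt{2K_j}\le h_{j+1}$. So an outlying block has total size greater than $\sqrt{K_j/2}$.

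Call a run *heavy* if its size exceeds $1$. Scan the children from the left. Close the current run as soon as it is heavy, skip one child, and start a new run. A closed run and the skipped child together have size at most $19$, and a final unclosed run has size at most $1$. Thus a total size greater than $19N$ produces $N$ separated heavy runs.

Put $r_j=\lceil2\log_2j\rceil$. For large $j$ we have $\sqrt{K_j/2}\ge19r_j^2$. Consequently,
$$\text{every outlying }(j+1)\text{-block has }r_j^2\text{ separated heavy runs.} \tag{14}$$

**Step 2: Induction over the levels.** Suppose that $\omega_i\le1/i$ and $v_i\le V+1$ for $s\le i\le j$. A $(j+1)$-block can have a heavy run only if some child is outlying or has $|\xi_{j,i}|>L_j/K_j$. By Chebyshev's inequality, this has probability at most
$$K_j\omega_j+K_j^3v_j/L_j^2\le K_j/j+(V+1)K_j^{-3}\le1/(2K_j).$$
Apply Lemma 3 with $J=j$ and $J'=j+1$, marking the heavy runs. For every $r$,
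$$P\big(\text{a given }(j+1)\text{-block has }r\text{ separated heavy runs}\big)\le2^{-r}+2K_j\alpha(\ell_j). \tag{15}$$
Since $\ell_j\ge3^{j-1}$, we have $\alpha(\ell_j)\le\alpha(\sqrt{\ell_j})\le Cj^{-a}$. So (14) and (15) give $\omega_{j+1}\lesssim j^{-a}$. The same bound holds for $\omega_j$, either because $j=s$ or by the preceding level. A $(j+1)$-block is therefore clean except on an event of probability $\lesssim j^{-a}$.

Put $\rho_j=K_j^{-1}\sqrt{\ell_{j+1}/\ell_j}$. On a clean block, (13) with $O=0$ gives
$$\xi_{j+1}+\tau_{j+1}=L_{j+1}\psi_{j+1}=\sqrt{\ell_{j+1}}\,(T_{j+1}-\mu_{j+1})=\rho_j\sum_i\xi_{j,i}. \tag{16}$$
On every block, clean or not, the first and last expressions in (16) have absolute value $\lesssim1$. Comparing their means and their variances gives
$$|\tau_{j+1}|\lesssim j^{-a},\qquad\Big|v_{j+1}-\operatorname{Var}\Big(\rho_j\sum_i\xi_{j,i}\Big)\Big|\lesssim j^{-a}. \tag{17}$$
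Now $K_j\rho_j^2=\ell_j^+/\ell_j=1+O(3^{-j/2})$. Hence (2) and (17) give $|v_{j+1}-v_j|\lesssim j^{-a}$.

The constants in these bounds do not depend on the level. Summing from $s$ to $j$ yields
$$|v_{j+1}-v_s|\le C(\log s)^Cs^{1-a}\le s^{-\delta}\le1 .$$
Also $\omega_{j+1}\le1/(j+1)$, because $a>1$. This completes the induction. Finally, (17) and the geometric growth of $\ell_j$ show that $\mu_j$ converges and that $\sqrt{\ell_j}\,|\mu_j-\mu|\lesssim j^{-a}$. ∎

### 6.3 Proof of Parts b and c of Proposition 2

Fix $s\le J<J'\le2J$ and consider the tree of Section 6.1. The symbol $\lesssim$ now refers to powers of $\log J$.

**Step 1: Few leaves have an unclean ancestor.** Put $r=r_J$, and mark a run if it contains $r$ separated heavy runs. By (15), the probability that some ancestor of a given leaf has a marked run is at most
$$\sum_{j=J}^{J'-1}\big(2^{-r}+2K_j\alpha(\ell_j)\big)\lesssim J^{1-a}.$$
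Because $a>1$, this is at most $1/(2K_{J'-1})$, and Lemma 3 applies a second time. By (14), an outlying inner block has $r^2$ separated heavy runs, and hence $r$ separated marked runs. So the expected proportion of leaves that are outlying or have an outlying ancestor is at most $\omega_J+\pi_r\lesssim J^{-a}$.

The maximal unclean inner blocks are disjoint. In each of them, a proportion at least $1/K_{J'-1}$ of the leaves are of the kind just counted. Hence the expected proportion $\pi^*$ of leaves with an unclean ancestor satisfies
$$\pi^*\lesssim J^{-a}. \tag{18}$$
A union bound over the levels would have given only $J^{1-a}$.

**Step 2: Telescoping weights.** Give every $J$-block the weight $w_J=1$. Recursively, give a $(j+1)$-block the weight
$$w_{j+1}=\mathbf 1\{\text{the block is clean}\}\cdot\frac1{K_j}\sum_iw_{j,i},$$
where $w_{j,i}$ is the weight of its $i$-th child. Then $w_{J'}$ is the proportion of leaves all of whose ancestors are clean, so $E(1-w_{J'})=\pi^*$. Whether or not a block is clean,
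$$\frac1{K_j}\sum_i(w_{j+1}-w_{j,i})^2=\frac1{K_j}\sum_iw_{j,i}^2-w_{j+1}^2 .$$
Let $\beta_j$ be the expectation of the left-hand side. By stationarity the sum over levels telescopes:
$$\sum_{j=J}^{J'-1}\beta_j=1-Ew_{J'}^2\le2\pi^*. \tag{19}$$

Define $\tilde d_j=E[w_j\xi_j\Delta_{\ell_j}(\theta)]$. Since $\rho_jK_j\sqrt{\ell_j/\ell_{j+1}}=1$, identity (3) gives
$$\tilde d_j=E\Big[\rho_j\sum_iw_{j,i}\,\xi_{j,i}\;\Delta_{\ell_{j+1}}(\theta)\Big].$$
The weight $w_{j+1}$ vanishes on unclean blocks, so (16) multiplied by $w_{j+1}$ holds on every block. Therefore
$$\tilde d_{j+1}-\tilde d_j=E\Big[\Big(\rho_j\sum_i(w_{j+1}-w_{j,i})\,\xi_{j,i}-w_{j+1}\tau_{j+1}\Big)\Delta_{\ell_{j+1}}(\theta)\Big].$$
By the Cauchy–Schwarz inequality, the bound $|\xi_{j,i}|\le4L_j$ and (17), the norm of this vector is $\lesssim\Gamma(\sqrt{\beta_j}+J^{-a})$. Summing over the at most $J$ levels and using (18) and (19),
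$$\|\tilde d_{J'}-\tilde d_J\|\lesssim\Gamma\big(\sqrt{J\pi^*}+J^{1-a}\big)\lesssim\Gamma J^{(1-a)/2}.$$
Moreover $\tilde d_J=d_J$ and $\|\tilde d_{J'}-d_{J'}\|\le4L_{J'}\Gamma\sqrt{\pi^*}$. Hence $\|d_{J'}-d_J\|\lesssim\Gamma J^{(1-a)/2}$.

Apply this bound along $J=i,2i,4i,\dots$ and sum. Since $\delta<(a-1)/2$, Part b follows after enlarging $s_0$.

**Step 3: Smoothness of $\mu$.** If $f^2\le V$, then Part a holds uniformly on $\Theta$ and Part b holds uniformly on $B(\theta_0)$. By Assumptions P(i),(ii), the map $(\theta,c)\mapsto E_\theta\psi((T_j-c)/h_j)$ is continuous on $\Theta\times\mathbb R$ and continuously differentiable on $B(\theta_0)\times\mathbb R$. By induction, each $\mu_j$ is continuous on $\Theta$ and continuously differentiable on $B(\theta_0)$. In particular the uniform limit $\mu$ is continuous.

The chain rule gives
$$\nabla\mu_{j+1}=d_j+\Big(1-E_\theta\psi'\Big(\frac{T_j-\mu_j}{h_j}\Big)\Big)\nabla\mu_j .$$
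The factor in parentheses lies between $0$ and $\omega_j\le1/j$. By Part b, the $d_j$ are bounded and converge uniformly on $B(\theta_0)$. It follows first that the $\nabla\mu_j$ are uniformly bounded, and then that they converge uniformly to $\lim_jd_j$. This proves Part c. ∎

## Appendix: Latent Markov Models

**Proof of Proposition 1.** We may take the dominating measure $\lambda$ on the state space to be a probability measure. Let $\bar p_m(\theta)$ be the density of $(Z_1,\dots,Z_m)$, and put $\bar S_m=\nabla\log\bar p_m$. On $B(\theta_0)$,
$$\int\|\nabla^2\bar p_m\|\,d\lambda^m\le E_\theta\|\bar S_m\|^2+E_\theta\|\nabla^2\log\bar p_m\|\le E_\theta\|\bar S_m\|^2+Cm. \tag{20}$$
The right-hand side is at most $Cm^2$. By Taylor's formula and Fubini's theorem, $\bar p_m$ is therefore differentiable in $L^1$, with a Lipschitz derivative.

Passing to the density of a statistic, with respect to the image of $\lambda^m$, is a linear contraction between $L^1$-spaces. So the density of any statistic is also differentiable in $L^1$, the Lipschitz constant of its derivative is no larger, and its score is the conditional expectation of $\bar S_m$.

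Applied to $Z_1$ as a function of $(Z_1,Z_2)$, this shows that $E_\theta[\nabla\log q_\theta(Z_1,Z_2)\mid Z_1]=0$. Thus $\bar S_m$ is the sum of $\nabla\log\pi_\theta(Z_1)$ and a martingale with stationary square-integrable increments. Hence $E_\theta\|\bar S_m\|^2\le Cm$. By (20), the Lipschitz constant of $\nabla\bar p_m$ is then at most $Cm$.

At $\theta_0$, split each increment into a bounded martingale difference and a martingale difference of arbitrarily small $L^2$-norm. The sum of the bounded parts has fourth moment $O(m^2)$. Hence the variables $\|\bar S_m\|^2/m$ are uniformly integrable.

Now take the statistic $(X_1,\dots,X_m)$. The contraction property and the conditional Jensen inequality give Assumptions P(ii)–(iv) with $\gamma=1$. ∎
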